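# How much power can correlation add when testing many generalized linear models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint sign-flipping of scores, followed by closed testing, is designed to exploit the correlation between generalized linear models fitted in parallel. We ask how much of the available gain it collects. For sparse effects and well-conditioned correlation matrices the answer is, to first order, none. No combining function, with marginal or full standardization, improves on the effect size that Bonferroni's method requires. We then determine the smallest effect size that is attainable under strong control of the familywise error rate. It is an explicit function of the precision matrix and the sparsity, and it lies below the Bonferroni value for every correlated response. Under local dependence it is attained by a procedure that needs no matrix inversion. This procedure is asymptotically valid for arbitrary unknown correlation and misspecified variances, with far more responses than units. For autoregressive correlation 0.8, the max-$T$ method needs asymptotically 4.6 times as many units.

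## 1 Introduction

Genomic and imaging studies often fit one generalized linear model (GLM) per gene or voxel, and neighbouring responses are correlated. De Santis et al. (2024) exploit this by applying the same sign flips to the score contributions of all $m$ models. An intersection hypothesis is tested either with a Mahalanobis statistic, which they call full standardization, or with a non-decreasing function $\psi$ of the absolute marginally standardized scores. Closed testing (Marcus et al., 1976) then controls the familywise error rate (FWER). For computational reasons they settle on $\psi=\max$, the method of Westfall and Young (1993).

It is natural to ask what this choice costs. Would full standardization, or another $\psi$, extract more from the correlation if computing time were unlimited? And how far is the best member of this family from the best procedure overall? Since only closed testing procedures are admissible (Goeman et al., 2021), one might expect little to be left.

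Much earlier work under dependence concerns a common threshold for the marginal statistics. Meinshausen et al. (2011) prove that max-$T$ asymptotically attains the best such threshold under block dependence. Gao and Stoev (2020) find the limits of thresholding for support recovery, and Datta and Dey (2026) and Jin et al. (2026) study its FWER. Rosset et al. (2022) and Dubey and Huo (2026) allow general rules, and treat power as an optimization problem for a given finite family.

For other criteria the precision matrix is known to help. It lowers the boundary for global detection (Hall and Jin, 2010). It also governs the Hamming error of variable selection (Ji and Jin, 2012; Jin et al., 2014), through quadratic forms like those below. Cohen et al. (2009) use it in a step-down method. These results do not give strong FWER control, which must hold even when the neighbours of a null response carry arbitrary effects.

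In this work we find the boundary under strong FWER control. Suppose that about $m^\theta$ randomly placed responses have standardized effect $\sqrt{2r\log m}$, so that Bonferroni's method needs $r>1$. We show that the whole family above also fails for $r<1$. If the scores have a localized precision matrix $\Omega$, the true boundary for response $l$ is

$$
r_l=\max\left\{\frac\theta4,\ \max_{K\not\ni l}\frac{1-(1-\theta)|K|}{(e_l-1_K)'\Omega(e_l-1_K)}\right\}.
$$

Here $e_l$ is a unit vector and $1_K$ is the indicator of a set $K$ of other responses. When partial correlations are non-negative, this equals $\max\{\theta/4,\,1-R_l^2\}$, where $R_l$ is the multiple correlation of score $l$ with the rest. The gain requires looking at responses outside the intersection being tested.

Our procedure combines known devices. The residual statistics are those of Fithian and Lei (2022), used here for independent filtering (Bourgon et al., 2010). The number of true hypotheses is estimated in the manner of Schweder and Spjøtvoll (1982) and Finner and Gontscharuk (2009). Statistics of the wrong sign serve as controls, as in Barber and Candès (2015) and Janson and Su (2016).

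Section 2 sets up the model. Section 3 proves the lower bounds, and Section 4 gives the procedure that attains them. Section 5 has numerical examples and Section 6 concludes. Two approximation lemmas are proved in the appendix.

## 2 Many dependent variables

We observe responses $Y_i^l$ for units $i\le n$ and $l\in[m]=\{1,\dots,m\}$, and test $H_l:\beta^l=0$. Write $L=\log m$. We make the following assumptions, with all bounds uniform.

- **(C1)** The link is canonical: $\mathbb EY_i^l=b'(x_i\beta^l+z_i'\gamma^l)$, where $b\in C^3(\mathbb R)$ and $b''>0$.
- **(C2)** The vectors $\tilde x_i=(x_i,z_i')'$ are bounded and of fixed dimension. The eigenvalues of $n^{-1}\sum_i\tilde x_i\tilde x_i'$ are bounded away from zero. The coefficients are bounded, unless the link is the identity.
- **(C3)** Units are independent. The errors $\xi_{il}=Y_i^l-\mathbb EY_i^l$ satisfy $\mathbb E\exp(|\xi_{il}|/C)\le2$, and their variances are bounded away from zero.
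- **(C4)** $m\to\infty$ and $L^7/n\to0$.

This covers linear, logistic and Poisson regression with misspecified variances. Limits are taken along arbitrary sequences of such models, so they are uniform.

Let $X$ and $Z$ have rows $x_i$ and $z_i'$. Let $\hat Y^l$ and $\hat W_l=\mathrm{diag}\{b''(z_i'\hat\gamma^l)\}$ come from the fit under $H_l$, and put $\hat a_l=X-Z(Z'\hat W_lZ)^{-1}Z'\hat W_lX$. The effective score contributions of Hemerik et al. (2020) are $\hat\nu_{il}=\hat a_{il}(Y_i^l-\hat Y_i^l)$. Define

$$
S_l=\frac{\sum_i\hat\nu_{il}}{(\sum_i\hat\nu_{il}^2)^{1/2}},\qquad
\hat\Sigma_{jl}=\frac{\sum_i\hat\nu_{ij}\hat\nu_{il}}{(\sum_i\hat\nu_{ij}^2\sum_i\hat\nu_{il}^2)^{1/2}}.
$$

Thus $\hat\Sigma$ is the correlation matrix of the scores under a common random flip. We standardize by the flip variance, rather than the model-based variance, so that the scale remains correct under misspecification.

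Let $W_l$ and $a_l$ be the same quantities at the true parameters, and set

$$
\omega_l^2=\sum_ia_{il}^2\mathrm{Var}(\xi_{il}),\qquad U_l=\omega_l^{-1}\sum_ia_{il}\xi_{il},\qquad \mu_l=\omega_l^{-1}\beta^l\,a_l'W_la_l.
$$

The $a_{il}$ are bounded, $\omega_l^2\asymp n$, and the standardized effect $\mu_l$ is of order $\sqrt n\beta^l$. Let $\Sigma$ be $\mathrm{Cov}(U)$, or any correlation matrix within $o(L^{-3})$ of it entrywise. Write $\Sigma_J$ for a principal submatrix. The next two lemmas say that the scores are locally close to $N(\mu,\Sigma)$.

**Lemma 1.** *Fix $d$. There is a constant $C_1$ such that the following holds for large $m$, with $\lambda=C_1/L$. If $|J|\le2d$ and the covariance matrix $\Gamma$ is within $2L^{-3}$ of $\Sigma_J$ entrywise, then $U_J$ can be coupled with $G\sim N(0,\Gamma)$ so that $\mathbb P(\|U_J-G\|_\infty>\lambda)\le m^{-3}$.*

**Lemma 2.** *Let $\mathcal M=\{l:|\beta^l|\le C_0\sqrt{L/n}\}$, where $C_0$ is any sufficiently large constant. On an event $\mathcal E$ of probability tending to one,*

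$$
\max_{l\in\mathcal M}|S_l-\mu_l-U_l|=o(1),\qquad \max_{j,l\in\mathcal M}|\hat\Sigma_{jl}-\Sigma_{jl}|=o(L^{-3}),
$$

$$
\min_{l\notin\mathcal M}|S_l|\ge6\sqrt L,\qquad \max_l|U_l|\le2\sqrt L.
$$

Error control will need no further assumptions. For statements about power we add:

- **(W)** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.

Power is measured in a *sparse model* of the type used by Donoho and Jin (2004) and Hall and Jin (2010). Fix $0<\theta<1$ and $r>0$. The labels $\sigma_l$ are independent Bernoulli variables with mean $p=m^{\theta-1}$. Given the labels, the assumptions hold with the same $\Sigma$ and with $\mu_l=\sigma_l\sqrt{2rL}$. For a rejection set $\mathcal R$ and a set $I\subset[m]$, define

$$
\mathrm{Pow}_I(\mathcal R)=\frac1{|I|}\sum_{l\in I}\mathbb P(l\in\mathcal R\mid\sigma_l=1).
$$

Whenever we use this quantity, $|I|/m$ is bounded away from zero.

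For a vector $v$ supported on $B$, let $\|v\|_B^2=v_B'\Sigma_B^{-1}v_B$. The Cauchy–Schwarz inequality gives $\|v\|_B\ge|v_l|$ for every $l$. For $l\in B$ put

$$
r_l(B)=\max\left\{\frac\theta4,\ \max_{K\subset B\setminus\{l\}}\frac{1-(1-\theta)|K|}{\|e_l-1_K\|_B^2}\right\},\qquad r_l=r_l([m]).\tag{1}
$$

With $\Omega=\Sigma^{-1}$, the term $K=\emptyset$ in $r_l$ is $1/\Omega_{ll}=1-R_l^2$. All other terms are at most $\theta$, so $r_l<1$ whenever $R_l>0$. If $\Omega_{lj}\le0$ for all $j\ne l$, every denominator is at least $\Omega_{ll}$, and then $r_l=\max\{\theta/4,1-R_l^2\}$.

## 3 Limits on power

The lower bounds are proved in the *normal model*, which has the identity link and errors $(\xi_{i1},\dots,\xi_{im})\sim N(0,\Sigma)$. We take $Z'X=0$ and keep the nuisance coefficients fixed, so that they say nothing about the labels. For procedures based on residuals this is no restriction.

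The vector $\mu+U\sim N(\mu,\Sigma)$ is then observable and sufficient, and the same holds for any subset of the responses. A *level-$\alpha$ procedure* has FWER at most $\alpha$ for every $\mu\in\mathbb R^m$. It may be randomized, and it may know $\Sigma$, $r$ and $\theta$.

The first lemma compares an effect at $l$ with effects on a set $K$ of other responses.

**Lemma 3.** *Consider the sparse normal model, and fix $\varepsilon>0$. Let $\mathcal R\subset Q$ be a level-$\alpha$ procedure that uses only the responses in $Q\subset[m]$. Let $J\subset Q$, and suppose that each $l\in J$ has a set $K\subset Q\setminus\{l\}$ with*

$$
(r+\varepsilon)\|e_l-1_K\|_Q^2\le1-(1-\theta)|K|.
$$

*Then*

$$
\sum_{l\in J}\mathbb P(l\in\mathcal R\mid\sigma_l=1)\le\{\alpha+o(1)\}|J|+2m^{1-\varepsilon/2}.
$$

*Proof.* Fix $l$ and its set $K$, and note that $|K|<1/(1-\theta)$. For labels $\sigma$ with $\sigma_l=1$ and $\sigma_K=0$, put $\sigma'=\sigma-e_l+1_K$. This map is injective, and $\mathbb P(\sigma)\le2p^{1-|K|}\mathbb P(\sigma')$ once $p\le1/2$.

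Let $q=\|e_l-1_K\|_Q^2\ge1$, so that $rq\le1-(1-\theta)|K|-\varepsilon$. Under $\sigma$, the log-likelihood ratio of $\sigma$ to $\sigma'$ is $N(rqL,2rqL)$. Except with probability $e^{-\varepsilon^2L/16}$, the ratio is therefore at most

$$
m^{rq+\varepsilon/2}\le m^{1-\varepsilon/2}p^{|K|}.
$$

Suppose that $l\in\mathcal R$ and that no rejection is false under $\sigma$. Then, under $\sigma'$, the set of false rejections is exactly $\{l\}$. Changing measure gives

$$
\mathbb P(l\in\mathcal R\mid\sigma_l=1)\le\alpha+|K|p+e^{-\varepsilon^2L/16}+2m^{1-\varepsilon/2}\,\mathbb P(\text{the set of false rejections is }\{l\}).
$$

The events in the last term are disjoint for different $l$. Summing over $J$ proves the claim. ∎

Call a closed testing procedure *self-contained* if its local test of $\bigcap_{l\in J}H_l$ uses only the responses in $J$, the covariates and external randomness. All local tests of De Santis et al. (2024) have this form, with either standardization and any $\psi$. The following theorem shows that no such procedure improves the Bonferroni boundary.

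**Theorem 4.** *In the sparse normal model with (W) and $r<1$, every self-contained closed testing procedure with local tests of level $\alpha$ satisfies $\limsup\mathrm{Pow}_I(\mathcal R)\le\alpha$.*

*Proof.* Partition $[m]$ into $q$ classes. If $l$ lies in the class $Q$, its squared multiple correlation within that class is

$$
1-\|e_l\|_Q^{-2}=\Sigma_{l,Q\setminus l}\Sigma_{Q\setminus l}^{-1}\Sigma_{Q\setminus l,l}\le\kappa\sum_{j\in Q\setminus l}\Sigma_{lj}^2.
$$

We have $\sum_j\Sigma_{lj}^2=(\Sigma^2)_{ll}\le\kappa$. If classes are assigned independently and uniformly, the right side thus has mean at most $\kappa^2/q$. Fix a partition for which its average over $l$ is at most $\kappa^2/q$, and let $\varepsilon=(1-r)/2$. All but $\kappa^2m/(q\varepsilon)$ indices then satisfy $\|e_l\|_Q^{-2}\ge1-\varepsilon=r+\varepsilon$.

For each class $Q$, let $\mathcal R^Q$ be the closure of the local tests with $J\subset Q$. It has level $\alpha$, uses only the responses in $Q$, and contains $\mathcal R\cap Q$. Lemma 3 with $K=\emptyset$ gives

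$$
\mathrm{Pow}_I(\mathcal R)\le\alpha+o(1)+\frac m{|I|}\left(2qm^{-\varepsilon/2}+\frac{\kappa^2}{q\varepsilon}\right).
$$

Let $m\to\infty$ and then $q\to\infty$. ∎

This is consistent with the admissibility of closed testing. A general procedure corresponds to the local tests that reject when $\mathcal R\cap J\ne\emptyset$, and these may use responses outside $J$.

The next lemma accounts for the term $\theta/4$. It uses the chi-square method of Ingster (1997), applied to one coordinate at a time.

**Lemma 5.** *Assume the normal model and (W), and fix $c_0<1/4$. Let $\mu$ be arbitrary, and let $J$ be a set of $s$ indices with $\mu_l^2\le2c_0\log s$. Then, uniformly over $\mu$, $J$ and level-$\alpha$ procedures,*

$$
\pi:=\mathbb E_\mu|\mathcal R\cap J|/s\le\alpha+o(1)\qquad(s\to\infty).
$$

*Proof.* Choose $c_0<c_1<c_2<1/4$. For $K\subset J$ put

$$
\Sigma^K=\Sigma-\Sigma_{\cdot K}\Sigma_K^{-1}\Sigma_{K\cdot},\qquad \mu^K=\Sigma^K\Omega\mu.
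$$

In the inner product given by $\Omega$, the vector $\mu^K$ is the projection of $\mu$ on $\{x:x_K=0\}$. Moreover,

$$
\mu^{K\cup\{l\}}=\mu^K-\frac{\mu_l^K}{\Sigma_{ll}^K}\Sigma^Ke_l,\qquad \Sigma^K\Omega\Sigma^K=\Sigma^K.\tag{2}
$$

Call $l\in J\setminus K$ *eligible* if $\Sigma^K_{ll}\ge1/2$ and $t_l=\mu^K_l/(\Sigma^K_{ll})^{1/2}$ satisfies $t_l^2\le2c_1\log s$. Start from $K_0=\emptyset$. For $k<k^*=\lceil s^{1/4}\rceil$, obtain $K_{k+1}$ by adding a uniformly chosen eligible index $l_{k+1}$.

*Almost all indices are eligible.* The matrix $\Sigma-\Sigma^{K_k}$ is positive semidefinite, with rank $k$ and trace at most $\kappa k$. By (2) and Pythagoras' theorem, $\sum_l(\mu^{K_k}_l-\mu_l)^2\le2\kappa c_1k\log s$. For a small fixed $\eta$, an index in $J\setminus K_k$ is eligible if $\Sigma_{ll}^{K_k}\ge1-\eta$ and $|\mu_l^{K_k}-\mu_l|\le\eta\sqrt{\log s}$. Hence only $O(k)$ indices of $J$ are ineligible.

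*One step is hard to detect.* Let $\mathbb P_k$ be the joint law of the sequence $(l_1,\dots,l_{k^*})$ and of data drawn from $N(\mu^{K_k},\Sigma)$. Condition on $K_k$. Let $A$ be the eligible set and $\Gamma$ the correlation matrix of $\Sigma^{K_k}$ on $A$.

The norm of $\Gamma$ is at most $2\kappa$. By Schur's product theorem, so is the norm of each positive entrywise power of $\Gamma$. Using (2) and expanding the exponential, the chi-square divergence of the data law under $\mathbb P_{k+1}$ from that under $\mathbb P_k$ is

$$
\frac1{|A|^2}\sum_{j,l\in A}\left(e^{t_jt_l\Gamma_{jl}}-1\right)\le\frac{2\kappa}{|A|^2}\sum_{l\in A}e^{t_l^2}\le4\kappa s^{2c_1-1}.
$$

The two joint laws of $K_k$ and the data are therefore within $\delta=\sqrt\kappa\,s^{c_1-1/2}$ in total variation. Note that $k^*\delta\to0$.

*Each step adds to the error rate.* Let $F_k=\{\mathcal R\cap K_k=\emptyset\}$. FWER control gives $\mathbb P_k(F_k)\ge1-\alpha$. Under $\mathbb P_k$, the expected rejected fraction of $J$ is at least $\pi-k\delta$. Given $K_k$ and the data, $l_{k+1}$ is uniform on all but $o(s)$ elements of $J$. Hence

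$$
\mathbb P_k(F_k,\ l_{k+1}\in\mathcal R)\ge\pi-\alpha-o(1).
$$

Given the sequence, $\log(d\mathbb P_k/d\mathbb P_{k+1})$ is $N(t^2/2,t^2)$ under $\mathbb P_k$, with $t^2\le2c_1\log s$. It is at most $c_2\log s$ with probability $1-o(1)$. Therefore

$$
\begin{aligned}
\mathbb P_{k+1}(F_{k+1})&=\mathbb P_{k+1}(F_k)-\mathbb P_{k+1}(F_k,\ l_{k+1}\in\mathcal R)\\
&\le\mathbb P_k(F_k)+\delta-s^{-c_2}\{\pi-\alpha-o(1)\},
\end{aligned}
$$

uniformly in $k$. Summing gives $k^*s^{-c_2}\{\pi-\alpha-o(1)\}\le1+k^*\delta$. Since $k^*s^{-c_2}\to\infty$, the claim follows. ∎

Together, the two lemmas bound the power of every procedure.

**Theorem 6.** *In the sparse normal model with (W), suppose that $r\le\min_{l\in I}r_l-\varepsilon$ for a fixed $\varepsilon>0$. Then every level-$\alpha$ procedure satisfies $\limsup\mathrm{Pow}_I(\mathcal R)\le\alpha$.*

*Proof.* If $r+\varepsilon>\theta/4$, then by (1) Lemma 3 applies with $Q=[m]$ and $J=I$.

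Otherwise, condition on the labels and let $J=\{l\in I:\sigma_l=1\}$. We have $|J|/(p|I|)\to1$ in mean square, and $p|I|\asymp m^\theta$. With probability tending to one, Lemma 5 applies for any fixed $c_0\in(r/\theta,1/4)$. Averaging over the labels gives the result. ∎

## 4 Borrowing from neighbouring dependent variables

Fix a target set $I\subset[m]$. For each $l\in I$, fix a neighbourhood $B_l\ni l$ of at most $d$ responses, such as adjacent voxels. We assume that each response lies in at most $d$ neighbourhoods. These choices may be based on independent data, and a poor choice affects only the power.

Let $h=L^{2/5}$, and let $\mathcal T$ be the set of multiples of $h$ in $[-2\sqrt L,2\sqrt L]$. For $\tau,y\in\mathcal T$ define

$$
D_l(\tau)=\max_{j\in B_l\setminus\{l\}}\left|S_j-\hat\Sigma_{jl}(S_l-\tau)\right|,
$$

$$
N(\tau,y)=\#\{l\in I:\ D_l(\tau)\le3h,\ |S_l-y|\le3h\},
$$

where an empty maximum is zero. To allow for correlation between neighbourhoods, let

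$$
\hat\Lambda=\max_{l\in I}\#\{l'\in I:\ |\hat\Sigma_{jj'}|>L^{-3}\text{ for some }j\in B_l,\ j'\in B_{l'}\}.
$$

The *neighbour procedure* rejects $H_l$, for $l\in I$, if $S_l^2\ge2L+h^2$, or if for some $\tau,y\in\mathcal T$

$$
D_l(\tau)\le h\quad\text{and}\quad S_l^2\ge y^2+2\log\{N(\tau,y)+\hat\Lambda\}+h^2.\tag{3}
$$

It does not use $r$ or $\theta$, and its cost is dominated by computing $\hat\Sigma$ once.

The statistic $D_l(\tau)$ is small when the neighbours look as they would if response $l$ alone had effect $\tau$. In the normal limit it is independent of $S_l$, so it can be used to form strata. Up to logarithmic factors, $e^{y^2/2}\{N(\tau,y)+\hat\Lambda\}$ bounds the number of true hypotheses in stratum $\tau$. Rule (3) is a Bonferroni correction for that number.

To make this precise, let $\mathcal N$ consist of the true hypotheses $l\in I$ with $B_l\subset\mathcal M$. For $x\in\mathbb R^m$ and $G\sim N(0,\Sigma)$, put

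$$
D_l(\tau;x)=\max_{j\in B_l\setminus\{l\}}|\mu_j+x_j-\Sigma_{jl}(x_l-\tau)|,\qquad M(\tau)=\sum_{l\in\mathcal N}\mathbb P\{D_l(\tau;G)\le h+2\}.
$$

The variable $D_l(\tau;G)$ is independent of $G_l$. On $\mathcal E$, uniformly over $l\in\mathcal N$ and $\tau\in\mathcal T$,

$$
D_l(\tau)=D_l(\tau;U)+o(1),\qquad S_l=U_l+o(1).\tag{4}
$$

Let $\varphi$ be the standard normal density.

**Lemma 7.** *With probability tending to one, $M(\tau)\varphi(y)\le L\{N(\tau,y)+\hat\Lambda\}$ for all $\tau,y\in\mathcal T$.*

*Proof.* Assume $\mathcal N\neq\emptyset$. Call $l,l'\in\mathcal N$ *linked* if $|\Sigma_{jj'}|>2L^{-3}$ for some $j\in B_l$ and $j'\in B_{l'}$. Let $\Lambda\ge1$ be the largest number of indices linked to a single index. On $\mathcal E$ we have $\Lambda\le\hat\Lambda$, so only pairs $(\tau,y)$ with $M(\tau)\varphi(y)>L\Lambda$ need attention. Fix such a pair and define

$$
A_l(u)=\{x:D_l(\tau;x)\le u,\ |x_l-y|\le u\},\qquad F(u)=\sum_{l\in\mathcal N}\mathbb P\{G\in A_l(u)\}.
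$$

Since $\mathbb P(|G_l-y|\le1)\ge\varphi(y)$, independence gives

$$
L\Lambda<M(\tau)\varphi(y)\le F(h+2)\le F(2h)\le m.
$$

The interval $[h+2,2h]$ contains at least $h/(5\lambda)$ consecutive intervals of length $4\lambda$. One of them therefore has a centre $u$ for which the values $F_\pm=F(u\pm2\lambda)$ satisfy

$$
F_+/F_-\le m^{5\lambda/h}=1+O(1/h).
$$

Let $N^\circ=\sum_{l\in\mathcal N}1\{U\in A_l(u)\}$. By (4), $N^\circ\le N(\tau,y)$ on $\mathcal E$. Changing each coordinate of $x$ by at most $\lambda$ changes $D_l(\tau;x)$ by at most $2\lambda$. Lemma 1 thus gives $\mathbb EN^\circ\ge F_--m^{-2}$.

An unlinked pair has disjoint neighbourhoods, and Lemma 1 applies to their union with $\Gamma=\mathrm{diag}(\Sigma_{B_l},\Sigma_{B_{l'}})$. Summing over linked and unlinked pairs,

$$
\mathbb E(N^\circ)^2\le\Lambda\,\mathbb EN^\circ+F_+^2+m^{-1}.
$$

It follows that $\mathrm{Var}(N^\circ)/(\mathbb EN^\circ)^2=O(1/h)$. By Chebyshev's inequality, $N^\circ\ge F_-/2\ge M(\tau)\varphi(y)/2$ except with probability $O(1/h)$. A union bound finishes the proof, because $|\mathcal T|^2/h=O(L^{-1/5})$. ∎

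The following theorem gives strong error control. It needs no sparsity, and $\Sigma$ may be singular.

**Theorem 8.** *Under (C1)–(C4), the FWER of the neighbour procedure tends to zero, uniformly over all configurations of effects and all correlation structures.*

*Proof.* Work on $\mathcal E$ and on the event of Lemma 7. If a true hypothesis $l$ has a neighbour outside $\mathcal M$, then $D_l(\tau)\ge2\sqrt L-o(1)>h$ for all $\tau$. A false rejection through (3) therefore has $l\in\mathcal N$.

Put $M^+(\tau)=\max\{M(\tau),1\}\le m$. By Lemma 7 and $\hat\Lambda\ge1$, such a rejection implies

$$
S_l^2\ge2\log M^+(\tau)+h^2-2\log(\sqrt{2\pi}L).
$$

Let $c(\tau)=\{2\log M^+(\tau)+h^2/2\}^{1/2}$. Since $h^2/\sqrt L\to\infty$, (4) yields $|U_l|\ge c(\tau)+1$ and $D_l(\tau;U)\le h+1$. By Lemma 1 and independence, the probability that this occurs for some $l$ and $\tau$ is at most

$$
\sum_{\tau\in\mathcal T}\left\{M(\tau)e^{-c(\tau)^2/2}+m^{-2}\right\}\le|\mathcal T|\left(e^{-h^2/4}+m^{-2}\right)\to0.
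$$

In the same way, the clause $S_l^2\ge2L+h^2$ contributes at most $e^{-h^2/4}+m^{-2}$. ∎

Consequently these rejections can be added to those of max-$T$ at no asymptotic cost in FWER. Any fixed number of target sets can also be treated side by side.

We turn to power. Part (b) below covers effects of arbitrary signs, positions and relative sizes.

**Theorem 9.** *Assume (C1)–(C4) and (W), and fix $\varepsilon>0$.*

*(a) In the sparse model, if $r\ge\max_{j\in I}r_j(B_j)+\varepsilon$, then $\mathrm{Pow}_I\to1$ for the neighbour procedure.*

*(b) Let $\mu$ have at most $m^\theta$ non-zero entries, all of size $O(\sqrt L)$. Suppose that $l\in I$ is the only non-null response in $B_l$, and that $\mu_l^2=2rL$ with*

$$
r\ge\max\Big\{\theta,\ \max_{j\in I}\|e_j\|_{B_j}^{-2}\Big\}+\varepsilon.
$$

*Then $H_l$ is rejected with probability tending to one.*

*Proof.* We may take $\mathcal M=[m]$. For $r>1$ the clause $S_l^2\ge2L+h^2$ suffices, so let $r\le1$. Since $\sum_j\Sigma_{lj}^2\le\kappa$, we have $\hat\Lambda=O(L^6)$ on $\mathcal E$.

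Let $a$ be the effect in question, so that $a^2=2rL$. For a constant $c\in[0,1)$, let $\tau$ and $y$ be the grid points nearest to $a$ and $-ca$. If $l$ has effect $a$ and is alone in $B_l$, then with probability tending to one $\|U_{B_l}\|_\infty\le h/5$, and hence

$$
D_l(\tau)\le h,\qquad S_l^2=2rL+o(L).\tag{5}
$$

It remains to bound $N(\tau,y)$. Take $j\in I$, and write $B=B_j$, $v=\mu_B$ and $x=ae_j-(1+c)a\Sigma_Be_j$. If $j$ is counted in $N(\tau,y)$ and $\mathcal E$ holds, then $\|v+U_B-x\|_\infty=O(h)$. Lemma 1 and the chi-square tail bound give, for fixed $\mu$,

$$
\mathbb P(j\text{ is counted},\ \mathcal E)\le\exp\{-\tfrac12\|x-v\|_B^2+o(L)\}+m^{-3}.\tag{6}
$$

If $v_j=0$, expanding the square gives

$$
\|x-v\|_B^2=\|ae_j-v\|_B^2-(1-c^2)a^2.
$$

If $v_j=a$, then $\|x-v\|_B^2\ge(x_j-v_j)^2=(1+c)^2a^2$.

(a) A pattern $v=a1_K$ with $j\notin K$ has probability at most $m^{-(1-\theta)|K|}$. By (1) and the assumption on $r$,

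$$
r\|e_j-1_K\|_B^2\ge1-(1-\theta)|K|+\varepsilon.
$$

Summing (6) over $j$ and over the at most $2^d$ patterns gives

$$
\mathbb E\{N(\tau,y)1_{\mathcal E}\}\le m^{-\varepsilon+r(1-c^2)+o(1)}+m^{\theta-r(1+c)^2+o(1)}+m^{-2}.
$$

As $4r>\theta$, this tends to zero for $c$ close enough to 1. With probability tending to one, the threshold in (3) is then $2c^2rL+o(L)$, which is exceeded in (5). The exceptional event contributes $o(1)$ to the power, because $\sum_{l\in I}\sigma_l/(p|I|)$ has bounded second moment.

(b) Take $c=0$. At most $dm^\theta$ neighbourhoods contain an effect. By (6), the others contribute at most $m^{r-\varepsilon+o(1)}$ to $\mathbb E\{N(\tau,0)1_{\mathcal E}\}$. By Markov's inequality, the threshold in (3) is at most $(2r-\varepsilon)L+o(L)$ with probability tending to one. Now apply (5). ∎

Bounded neighbourhoods lose nothing when the dependence is local. Call $\Omega$ *localized* if there is a distance on $[m]$ whose balls of radius $q$ have at most $d_q$ points, and

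$$
\max_l\sum_{j:\,\mathrm{dist}(j,l)>q}\Omega_{jl}^2\le\eta_q,
$$

where $d_q$ and $\eta_q$ do not depend on $m$, and $\eta_q\to0$. Examples are blocks of bounded size, autoregressions, and Gaussian graphical models of bounded degree.

**Theorem 10.** *Consider the sparse model with (C1)–(C4), (W) and localized $\Omega$, and fix $\varepsilon>0$. Let the $B_l$ be balls of a sufficiently large fixed radius. If $r\ge\max_{l\in I}r_l+\varepsilon$, the neighbour procedure has $\mathrm{Pow}_I\to1$. Hence the bound of Theorem 6 is sharp.*

*Proof.* By Theorem 9(a), it suffices to obtain $r_l(B_l)\le r_l+\varepsilon/2$. Let $k=\lceil1/(1-\theta)\rceil$ and take the radius $kq$. Only sets with $|K|<k$ matter in (1).

For such a set $K\subset B_l\setminus\{l\}$, let $K_0$ contain the points of $K$ that can be reached from $l$ by steps of length at most $q$ within $K\cup\{l\}$. Put $v=e_l-1_K$ and $v_0=e_l-1_{K_0}$. Form $u$ from $\Omega v_0$ by truncating each column $\Omega e_j$ at distance $q$ from $j$. Then $u$ is supported on $B_l$ and vanishes on $K\setminus K_0$. Therefore

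$$
\|v\|_{B_l}^2\ge2u'v-u'\Sigma u=v_0'\Omega v_0-(u-\Omega v_0)'\Sigma(u-\Omega v_0)\ge v_0'\Omega v_0-\kappa k^2\eta_q.
$$

Since $v_0'\Omega v_0\ge1$ and $|K_0|\le|K|$, we obtain $r_l(B_l)\le r_l/(1-\kappa k^2\eta_q)$ for large $q$. As $r_l\le1$, a large enough $q$ gives the claim. ∎

For max-$T$, the comparison holds in all the GLMs considered here, and not only in the normal model.

**Proposition 11.** *In the sparse model with (C1)–(C4), (W) and $r<1$, every rule $\mathcal R=\{l:|S_l|>\hat t\}$ with a data-dependent threshold $\hat t$ satisfies $\mathrm{Pow}_I\le\mathrm{FWER}+o(1)$. This includes single-step and sequential max-$T$.*

*Proof.* Fix $r<r'<1$ and condition on the labels. Apply Lemma 7 with the true hypotheses as target set, with $B_l=\{l\}$, and with $y$ the grid point nearest to $\sqrt{2r'L}$. With probability tending to one, $N(0,y)\ge m^{1-r'-o(1)}-O(L^6)>0$. Some true hypothesis then has $S_l\ge\sqrt{2r'L}-4h$. Only a vanishing expected fraction of the non-null scores is this large in absolute value. Rejecting any of the others forces a false rejection. ∎

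## 5 Numerical examples

### 5.1 Asymptotic sample sizes

For a given coefficient and design distribution, $\mu_l^2$ is proportional to $n$. So $1/r_l$ is the first-order ratio of the sample size needed by max-$T$ to the smallest possible sample size.

For $\Sigma_{jl}=\rho^{|j-l|}$ with $\rho>0$ and $1<l<m$, formula (1) gives

$$
r_l=\max\left\{\frac{1-\rho^2}{1+\rho^2},\ \frac\theta4\right\},
$$

and $B_l=\{l-1,l,l+1\}$ already attains it. For independent pairs with correlation $\rho<0$, it gives $r_l=\max\{1-\rho^2,\ \theta(1+|\rho|)/2\}$. The second term arises because an effect can be confused with an effect on its partner. The table shows $1/r_l$, and each of the three kinds of term is decisive in some entry.

| Correlation structure | $\theta=0.2$ | $\theta=0.6$ |
|---|---|---|
| Autoregressive, $\rho=0.5$ | 1.7 | 1.7 |
| Autoregressive, $\rho=0.8$ | 4.6 | 4.6 |
| Autoregressive, $\rho=0.95$ | 19.5 | 6.7 |
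| Pairs, $\rho=-0.8$ | 2.8 | 1.9 |

### 5.2 A finite example

The constants in (3) were chosen for the proofs, but a simpler rule shows the gain at realistic $m$. Take $m=10\,000$ exactly normal scores, in independent pairs with known correlation $\rho=0.9$. Write $l'$ for the partner of $l$.

Select $l$ if $V_l=(S_{l'}-\rho S_l)/\sqrt{1-\rho^2}$ exceeds 4 in absolute value. Let $N_l$ be the number of selections in the other pairs. Reject a selected $H_l$ if its two-sided $p$-value is at most $0.05/(N_l+2)$. The score $S_l$ is independent of $(V_l,N_l)$, and $N_l+2$ is at least the total number selected. So the FWER is at most 0.05 for every $\mu$.

Now place ten effects of size 3.5 in different pairs. Each has $|\mathbb EV_l|>7.2$ and is selected with probability above 0.999. The expected number of null pairs with a selection is below 0.64, so six or more occur with probability below $0.64^6/6!<10^{-4}$. Otherwise $N_l+2\le30$, and the critical value is below 3.15. The power therefore exceeds **0.63**.

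The exact single-step max-$T$ critical value is at least that for 4990 independent null scores, which exceeds 4.4. Its power is below **0.19**.

## 6 Conclusion

Under well-conditioned correlation and sparse effects, choosing the maximum over full standardization costs nothing to first order. The loss comes from testing each intersection with its own responses only. Once other responses may be used, the boundary falls from 1 to $r_l$, and the correlation matrix of the flipped scores is enough to reach it.

The results are first-order, and rule (3) would need sharper calibration for small samples. The lower bounds are proved for normal responses, and sharpness is proved for effects of a common size and sign. For mixed effects, Theorem 9(b) gives only a sufficient condition. Strong factor correlation is covered by the error guarantee but not by the power results, and the boundary in that case remains to be found.

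## Appendix A

Here $c$ and $C$ are positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm.

*Proof of Lemma 1.* We use the theorem of Zaitsev (1987), in the form (1.1) of Berthet and Mason (2006). It states that a sum of independent centred vectors of fixed dimension, each of norm at most $B$, can be coupled with a centred normal vector of the same covariance so that, for a given $t>0$, their distance exceeds $t$ with probability at most $Ce^{-ct/B}$.

Truncate the errors $\xi_{il}$, $l\in J$, at $C\log(mn)$ and recentre them. By (C3), for large $C$ this changes $U_J$ by $O(1/n)$ outside an event of probability $m^{-4}$. It also changes the covariance by $O(1/n)$. Apply the theorem with $B=C\log(mn)/\sqrt n$ and $t=1/L$. The failure probability is at most $m^{-4}$, because (C4) gives $L^2\log(mn)=o(\sqrt n)$.

The resulting normal vector can be written as $\tilde\Gamma^{1/2}\zeta$, with $\zeta$ standard normal and $\|\tilde\Gamma-\Gamma\|\le CL^{-3}$. Put $G=\Gamma^{1/2}\zeta$. We have $\|\tilde\Gamma^{1/2}-\Gamma^{1/2}\|\le\|\tilde\Gamma-\Gamma\|^{1/2}$, and $|\zeta|\le C\sqrt L$ except with probability $m^{-4}$. So the two normal vectors differ by at most $C/L$. ∎

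*Proof of Lemma 2.* The bound on $\max_l|U_l|$ follows from Lemma 1 and a union bound. Put $\delta=\sqrt{L/n}$. Truncate the errors at $C\log(mn)$ and apply Bernstein's inequality, noting that $L\log^4(mn)=o(n)$. With probability tending to one, for all $j$ and $l$,

$$
\Big|\frac1n\sum_i\tilde x_i\xi_{il}\Big|\le C\delta,\qquad \frac1n\sum_i\xi_{il}^2\le C,\qquad \Big|\frac1n\sum_ia_{ij}a_{il}(\xi_{ij}\xi_{il}-\mathbb E\xi_{ij}\xi_{il})\Big|\le C\delta.\tag{7}
$$

Let $\mathcal E$ be the event that all these bounds hold.

Fix $l$, let $\vartheta=(\beta^l,\gamma^l)$, and define $f(t)=n^{-1}\sum_i\{Y_i^l\tilde x_i't-b(\tilde x_i't)\}$. By (7), $|\nabla f(\vartheta)|\le C\delta$. The function $f$ is concave, and strongly concave on bounded sets. Hence

$$
f(\vartheta+\Delta)\le f(\vartheta)+C\delta|\Delta|-c\min(|\Delta|^2,|\Delta|),\qquad f(0,\gamma^l)\ge f(\vartheta)-C(\delta+|\beta^l|)^2.
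$$

It follows that the restricted maximizer exists, and that $\hat\Delta=(0,\hat\gamma^l)-\vartheta$ satisfies $|\hat\Delta|\le C(\delta+|\beta^l|)$. For the identity link $f$ is quadratic, so this needs no bound on the coefficients.

At the restricted maximizer the gradient of $f$ is $(n^{-1}\sum_i\hat\nu_{il},0)$. Strong concavity gives $|n^{-1}\sum_i\hat\nu_{il}|\ge c|\beta^l|-C\delta$. Also $n^{-1}\sum_i\hat\nu_{il}^2\le C(1+|\beta^l|)^2$. Together these give $|S_l|\ge6\sqrt L$ for $l\notin\mathcal M$ when $C_0$ is large.

For $l\in\mathcal M$ we have $\hat\Delta=O(\delta)$, so $\hat\nu_{il}=a_{il}\xi_{il}+O(\delta)(1+|\xi_{il}|)$. By (7) and the Cauchy–Schwarz inequality, $\sum_i\hat\nu_{il}^2=\omega_l^2\{1+O(\delta)\}$ and $\hat\Sigma_{jl}=\mathrm{Cov}(U_j,U_l)+O(\delta)$ for $j,l\in\mathcal M$. By (C4), $\delta=o(L^{-3})$.

Finally, $Z'(Y^l-\hat Y^l)=0$ and $a_l'W_lZ=0$. A Taylor expansion therefore gives

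$$
\sum_i\hat\nu_{il}=a_l'(Y^l-\hat Y^l)=\sum_ia_{il}\xi_{il}+\beta^la_l'W_la_l+O(n\delta^2).
$$

Since $\mu_l+U_l=O(\sqrt L)$, we conclude that $S_l=\mu_l+U_l+O(L/\sqrt n)$ uniformly on $\mathcal M$. ∎
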